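\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\renewcommand\labelenumi{(\roman{enumi})}

\begin{document}
\title{Distribution-free weighted variation spaces\\ for shallow ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be any probability measure on the unit ball of $\R^d$, and charge each ReLU neuron the square root of the probability that it is active. For $d\ge4$, we prove that the resulting weighted variation space is approximated in $L_2(\mu)$ by networks of width $n$ at the rate $n^{-\frac12-\frac3{2d}}$ of the classical variation space. The constant depends only on $d$, and no essentially smaller function of the activation probability can be used. In dimensions two and three the result holds for all powers below $1/2$. In dimension two it fails for the square root. We also find the optimal distribution-free exponent in $L_p(\mu)$ for every power below $1/p$, and the minimax exponent in regression for every power. Finally, the weight can be computed from the data. The corresponding regularizer is minimax on the weighted class, up to logarithms, whereas weight decay is slower by a power of the sample size however it is tuned.
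\end{abstract}
\noindent\textbf{Keywords:} Neural networks, weighted variation spaces, distribution-free approximation, regularization.

\section{Introduction}

The error of a neural network is measured against the distribution $\mu$ of its inputs. This distribution is seldom uniform on a ball or a cube. It may be discrete, it may concentrate near a curved set, and its parts may differ in mass by many orders of magnitude. One would like a model class that adapts to $\mu$, whose norm can be evaluated from samples, and whose approximation guarantee requires no regularity of $\mu$. We construct such a class for shallow ReLU networks.

The customary model class for these networks is the variation space $\cV$, which grew out of the work of Barron \cite{B,Bach}. On the unit ball $B^d$ of $\R^d$, its elements are approximated with $n$ neurons at the rate $n^{-\alpha}$ \cite{SX,Si}, where throughout the paper
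\[
\alpha:=\frac12+\frac3{2d},\qquad d\ge2 .
\]
The norm of $\cV$ is the one induced by weight decay, and it ignores $\mu$. DeVore, Nowak, Parhi and Siegel \cite{DNPS} found that this is wasteful. For Lebesgue measure on the ball or the cube, certain neurons that are active only near the boundary can be discounted with no loss in the rate. They conjectured analogues in $L_p$, and proposed to charge each neuron in proportion to the number of data on which it is active. They asked for the estimation rates of weighted spaces, and for a comparison of this regularizer with the conventional ones.

Let $\theta(\phi)$ be the probability under $\mu$ that the neuron $\phi$ is active. We prove three results about the weights $\theta^\eta$.
\begin{enumerate}
\item \emph{A square root discount is free.} For $d\ge4$, every probability measure $\mu$ on $B^d$, and every network $f=\sum_ja_j\phi_j$ with unit input weights, there is a network $S$ of width $n$ with
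\begin{equation}\label{intro}
\|f-S\|_{L_2(\mu)}\le C_d\,n^{-\alpha}\sum_j|a_j|\sqrt{\theta(\phi_j)} .
\end{equation}
The same holds in $L_p(\mu)$, $2\le p<\infty$, with the weight $\theta^{1/p}$, and these powers cannot be increased. A further discount for the height of the neuron is allowed. With it, the main theorem of \cite{DNPS} becomes a special case (Theorem \ref{T:main}).
\item \emph{Larger discounts have an exact price.} For $0\le\eta<1/p$, the best exponent in $L_p(\mu)$ that is valid for all $\mu$ is $\min\{\alpha,\frac{d+1}{d-1}-\eta\}$, whenever this number is positive (Theorem \ref{T:all}). The bounded functions of the class can be learned uniformly in $\mu$ if and only if $\eta<\frac{d+1}{d-1}$ (Theorem \ref{T:minimax}). The minimax exponent stays bounded below as $d\to\infty$ exactly when $\eta<1$. For the proportional penalty $\eta=1$ and $d\ge3$, it is $\frac2{d+1}$.
\item \emph{The square root penalty improves on weight decay.} With $\theta$ replaced by the observed activation frequency, penalized least squares on $m$ samples has squared error $m^{-\frac{d+3}{2d+3}}$, up to logarithms, on the weighted class. This is the minimax rate of the smaller class $\cV$ \cite{PN}. The worst-case error of weight decay on the weighted class is at least of order $m^{-\frac{d+3}{3d+3}}$ (Theorems \ref{T:reg} and \ref{T:wd}).
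\end{enumerate}

The closest earlier work besides \cite{DNPS} is that of Yang and Shi \cite{YS}. They treat Lebesgue measure on convex bodies, with weights given by the height of the neuron times $\theta^\eta$. For large families of bodies they find the optimal exponents in terms of the boundary geometry. Their results depend on the body, while ours are uniform over all measures, and neither set of results contains the other. Minimum-norm interpolation in weighted variation spaces is studied in \cite{LSZ}. Data-dependent weights also arise from the stability of gradient descent \cite{LCPW}, with bounds that depend on the geometry of the distribution. Without weights, \eqref{intro} follows from the uniform estimate of Siegel \cite{Si}. Relative approximations for halfspaces \cite{HS} have a similar aim in a different setting.

The arguments for Lebesgue measure use the fact that neighboring caps of a convex body have comparable volumes. For a general measure, an arbitrarily small move of a hyperplane can multiply $\theta$ by an arbitrarily large factor. Two ideas replace this regularity. First, the mean output of a neuron is a convex function of its parameters. This reduces the approximation of neurons with comparable $\theta$ to the approximation of one convex body by a polytope. Second, we prove a cap covering lemma for a whole chain of nested convex sets. It permits an induction that treats all values of $\theta$ at once.

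Sections \ref{S:setting} and \ref{S:classes} fix notation and define the model classes. Following the plan of \cite{SX,DNPS}, we first approximate single neurons from a linear space (\S\ref{S:linear}) and then pass to $n$-term approximation (\S\ref{S:main}). Other powers and lower bounds are treated in \S\ref{S:all}, and learning in \S\ref{S:learn}. The covering lemma is proved in the Appendix.

\section{Approximation by shallow ReLU networks}\label{S:setting}

We write $\|\cdot\|$ for Euclidean norms. For $z=(\xi,t)\in\R^d\times\R$, let
\[
\ell_z(x):=\xi\cdot x-t,\qquad \phi_z:=\max\{\ell_z,0\}.
\]
Note that $|\ell_z|\le\sqrt2\|z\|$ on $B^d$. We call $\phi_z$ an \emph{atom} if $z\in S^{d-1}\times[-1,1]$. A \emph{network} is a finite linear combination of atoms. The unit ball of $\cV$ is the closure of the set of networks $\sum a_j\phi_j$ with $\sum|a_j|\le1$. Let $\Sigma_n$ consist of all linear combinations of $n$ functions $\phi_z$, with unrestricted parameters, and put
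\[
E_n(f)_{L_p(\mu)}:=\inf_{S\in\Sigma_n}\|f-S\|_{L_p(\mu)},\qquad 0<p<\infty .
\]
Measures are nonnegative Borel measures on $B^d$. Constants $c,C$ may depend on $d$ and on the exponents in a statement. They never depend on the measure.

We use the following published results.
\begin{itemize}
\item[(F1)] If $P\subset B^k$ is compact and convex, $k\ge2$ and $n\ge1$, then $P$ contains $n$ points whose convex hull comes within $C_kn^{-2/(k-1)}$ of every point of $P$ \cite{BI}.
\item[(F2)] One has $\|F\|_{\cV}\le C\|F\|_{H^{(d+3)/2}(\R^d)}$ \cite{MSX}.
\item[(F3)] The pseudo-dimension of $\Sigma_n$ is at most $Cn\log(2n)$ \cite{BHLM}.
\item[(F4)] Let $\hat\mu$ be the empirical measure of $m\ge2$ independent samples from $\mu$, and let $\mathcal G$ be a class of pseudo-dimension at most $D$, $D\ge1$. If its members take values in $[0,4]$, then with probability at least $1-1/m$,
\[
\int g\,d\mu\le2\int g\,d\hat\mu+CD\,\frac{\log m}m\qquad\text{for all }g\in\mathcal G .
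\]
If its members and the labels take values in $[-1,1]$, and $f$ is the regression function, then least squares over $\mathcal G$ (solved to within $1/m$) has expected squared error at most $2\inf_{g\in\mathcal G}\|g-f\|^2_{L_2(\mu)}+CD\log m/m$. See \cite[Chapters 9 and 11]{GKKW}.
\end{itemize}

\section{Weighted variation model classes for a measure}\label{S:classes}

Given a finite measure $\mu$, the \emph{activation mass} and the \emph{height} of an atom are
\[
\theta(\phi)=\theta_\mu(\phi):=\mu\{\phi>0\},\qquad h(\phi)=h_\mu(\phi):=\|\phi\|_{L_\infty(\mu)}\le2 .
\]
Atoms with $\theta=0$ vanish almost everywhere and are discarded. For a probability measure $\mu$, $0\le s\le1$ and $\eta\ge0$, we consider the weight
\begin{equation}\label{weight}
w(\phi):=h(\phi)^s\,\theta(\phi)^\eta .
\end{equation}
Let $U_w(\mu)$ be the set of networks $\sum a_j\phi_j$, of any width, with $\sum|a_j|w(\phi_j)\le1$.

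If $p\ge1$ and $\eta\le1/p$, then $\|\phi\|_{L_p(\mu)}\le2w(\phi)$. In this case the closure of $U_w(\mu)$ in $L_p(\mu)$ is the unit ball of a normed space, the weighted variation space $\cV_w(\mu)$. Passing to the closure does not change the worst-case value of $E_n$. The principal case is $s=0$. Then $w\le1$, so the weighted ball contains the unit ball of $\cV$.

\section{Linear approximation of the atoms}\label{S:linear}

In this section $\mu$ is a finite measure and distances are taken in $L_2(\mu)$.

\subsection{A single activation level}

We start with the simplest case, in which all atoms are compared with the same mass $\tau$.

\begin{lemma}\label{L:level}
For $\tau>0$ and $n\ge0$, there is a linear space $X$ of dimension at most $n$ such that
\[
\dist(\phi,X)\le C\tau^{1/2}(n+1)^{-\frac3{2d}}\qquad\text{for every atom with }\theta(\phi)\le\tau .
\]
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. The function
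\[
G(z):=\tau^{-1}\int\phi_z\,d\mu+\|z\|,\qquad z\in\R^{d+1},
\]
is convex and positively homogeneous, so $P:=\{G\le1\}$ is a convex body in $B^{d+1}$. Choose $z_1,\dots,z_n\in P$ by (F1), with accuracy $\epsilon:=Cn^{-2/d}$, and let $X$ be the span of the $\phi_{z_i}$.

The parameter of an atom with $\theta\le\tau$ satisfies $1\le G\le4$. By homogeneity, it suffices to approximate $\phi_z$ when $G(z)=1$ and $A:=\{\ell_z>0\}$ has mass at most $\tau$. Take a convex combination $\bar z=\sum p_iz_i$ with $\|\bar z-z\|\le\epsilon$. Put $e:=z/\|z\|$ and
\[
R_i:=\phi_{z_i}-\ell_{z_i}\one_A\ge0,\qquad \rho_i:=\|z_i\|-e\cdot z_i\ge0,\qquad R:=\sum p_iR_i .
\]
The linear functional $\Lambda(u):=\tau^{-1}\int_A\ell_u\,d\mu+e\cdot u$ has norm at most $3$, and $\Lambda(z)=1$. Hence
\begin{equation}\label{gap}
\tau^{-1}\int R\,d\mu+\sum p_i\rho_i=\sum p_iG(z_i)-\Lambda(\bar z)\le3\epsilon .
\end{equation}
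We have $R_i(x)=0$ unless $\ell_{z_i}(x)\ell_e(x)\le0$, and at such points
\[
R_i(x)\le\big|\ell_{z_i}(x)-\|z_i\|\ell_e(x)\big|\le\sqrt2\,\big\|z_i-\|z_i\|e\big\|=2\sqrt{\|z_i\|\rho_i}\le2\sqrt{\rho_i}.
\]
Thus \eqref{gap} gives both $R\le2\sqrt{3\epsilon}$ and $\int R\,d\mu\le3\tau\epsilon$, so that $\|R\|_{L_2(\mu)}\le C\tau^{1/2}\epsilon^{3/4}$. Finally,
\[
\sum p_i\phi_{z_i}-\phi_z=R+\ell_{\bar z-z}\one_A ,
\]
and the last term has norm at most $\sqrt{2\tau}\,\epsilon$.
\end{proof}

Let $\mu$ be a probability measure and $m\ge2$. Sharing the dimension equally among the dyadic values of $\tau$ in $[1/(2m),1]$ gives a space $X$ of dimension at most $n$ with
\begin{equation}\label{loglevels}
\dist(\phi,X)\le C\Big(\frac{\log m}{n+1}\Big)^{\frac3{2d}}\theta(\phi)^{1/2}\qquad\text{whenever }\theta(\phi)\ge\frac1{2m}.
\end{equation}

\subsection{All activation levels at once}

In general there are infinitely many levels, and they cannot be treated separately. We use the following lemma, whose proof is in the Appendix.

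\begin{lemma}\label{L:cover}
Let $0<r\le2$, and let $\cK$ be a finite family of nonempty compact convex subsets of $B^d$ that is totally ordered by inclusion. There are sets $K_1,\dots,K_N\in\cK$ and convex bodies $D_1,\dots,D_N$, with
\[
N\le Cr^{-\frac{d+1}2}\log(4/r),
\]
that have the following property. If $K\in\cK$ and the atom $\phi_z$ satisfies $0<\max_K\phi_z\le r$, then for some $i$,
\[
K\subset K_i,\qquad \phi_z=0\ \text{ on }K_i\setminus D_i,\qquad |\ell_z|\le8r\ \text{ on }D_i .
\]
If $\cK$ has only one element, then $N\le Cr^{-\frac{d-1}2}\log(4/r)$.
\end{lemma}

Each $D_i$ carries a smaller copy of the original problem. To see this, let $D$ be a convex body and $A\subset D\cap B^d$ a Borel set. By John's theorem, there is an affine bijection $L$ with $d^{-1}B^d\subset L(D)\subset B^d$. Let $\nu$ be the image of $\mu|_A$ under $L$. If $|\ell_z|\le8r$ on $D$, the gradient of $\ell_z\circ L^{-1}$ has norm at most $8dr$. Therefore $\phi_z\circ L^{-1}$ is either affine on $B^d$, or equals $\kappa\phi'$ with $\kappa\le8dr$ and $\phi'$ an atom.

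Given a subspace $X'\subset L_2(\nu)$, we add the affine functions to it, compose with $L$, and extend by zero outside $A$. This produces $X\subset L_2(\mu)$ with $\dim X\le\dim X'+d+1$. In the affine case $\phi_z\one_A\in X$, and otherwise
\begin{equation}\label{rescale}
\dist(\phi_z\one_A,X)\le8dr\,\dist(\phi',X')_{L_2(\nu)},\qquad \theta_\nu(\phi')\le\theta_\mu(\phi_z).
\end{equation}

\begin{theorem}\label{T:end}
Let $0<a\le\frac3{2d}$ and $a<\frac2{d+1}$. There is $B=B(d,a)$ such that for every finite measure $\mu$ and every $n\ge1$, some space $X$ of dimension at most $n$ satisfies
\[
\dist(\phi,X)\le Bn^{-a}\theta(\phi)^{1/2}\qquad\text{for all atoms }\phi .
\]
In particular, one can take $a=\frac3{2d}$ when $d\ge4$.
\end{theorem}

\begin{proof}
For $0<r<1$, let $N$ be the first bound in Lemma \ref{L:cover}, rounded up, and let $J:=\lceil(3/r)^d\rceil$. Since $a<\frac2{d+1}$, we can fix $r=r(d,a)$ so that
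\begin{equation}\label{choice}
8dr(4N)^a\le\tfrac12 .
\end{equation}
Let $n_0:=4N(d+2)$. For $n\le n_0$, the space $X=\{0\}$ works if $B\ge2n_0^a$. We proceed by induction on $n$, for all measures simultaneously. Let $n>n_0$.

We first peel the ball. Put $\Omega_0:=B^d$. Given $\Omega_{j-1}$, consider the atoms that take a value at least $r$ on $\Omega_{j-1}$. If there are none, stop. Otherwise let $\phi_j$ minimize $\theta$ among them, and put
\[
\Omega_j:=\Omega_{j-1}\cap\{\phi_j=0\}.
\]
The minimum exists because the parameters in question form a compact set and $\theta$ is lower semicontinuous. The sets $\Omega_j$ are compact, convex and strictly decreasing. Points $x_j\in\Omega_{j-1}$ with $\phi_j(x_j)\ge r$ are $r$-separated, so there are at most $J$ steps.

For an atom $\phi$, let $j(\phi)$ be the first index $j$ such that $\phi<r$ on $\Omega_j$. Then $\phi$ was a candidate at each step $j\le j(\phi)$, so $\theta(\phi_j)\le\theta(\phi)$ at these steps. Consequently
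\begin{equation}\label{light}
\mu(B^d\setminus\Omega_j)\le J\theta(\phi),\qquad j\le j(\phi).
\end{equation}
Apply Lemma \ref{L:cover} to the family of nonempty $\Omega_j$. Taking $K=\Omega_{j(\phi)}$, we obtain $i$ and $j\le j(\phi)$ with $K_i=\Omega_j$ and
\begin{equation}\label{split}
\phi=\phi\one_{B^d\setminus\Omega_j}+\phi\one_{K_i\cap D_i}.
\end{equation}
If $\phi$ vanishes on $\Omega_{j(\phi)}$, we take $j=j(\phi)$ instead and omit the second term.

For each $j\ge1$ with $\mu(B^d\setminus\Omega_j)>0$, apply Lemma \ref{L:level} to $\mu|_{B^d\setminus\Omega_j}$, with $\tau$ its total mass and with dimension $\lfloor n/(2J)\rfloor$. Extend the resulting functions by zero. For each $i$, apply \eqref{rescale} with $A=K_i\cap D_i$, where $X'$ is given by the induction hypothesis with dimension
\[
n':=\lfloor n/(2N)\rfloor-d-1\ge n/(4N).
\]
The sum $X$ of all these spaces has dimension at most $n$. By \eqref{light} and \eqref{split},
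\[
\dist(\phi,X)\le\Big[C\sqrt J\,(2J/n)^{\frac3{2d}}+8drB\,(4N/n)^a\Big]\theta(\phi)^{1/2}.
\]
By \eqref{choice}, the bracket is at most $(C'+B/2)n^{-a}$, with $C'$ independent of $B$. Taking $B\ge2C'$ closes the induction.
\end{proof}

\subsection{Taking the height into account}

\begin{lemma}\label{L:height}
Let $0<r\le2$, $\tau>0$ and $n\ge0$. There is a space $X$ of dimension at most $n$ such that every atom with $h(\phi)\le r$ and $\theta(\phi)\le\tau$ satisfies
\[
\dist(\phi,X)\le Cr\Big(\frac{r^{-(d-1)/2}\log(4/r)}{n+1}\Big)^{\frac3{2d}}\tau^{1/2}.
\]
If $d\ge4$, there is also a space for which this holds for every atom with $h(\phi)\le r$, with $\theta(\phi)$ in place of $\tau$.
\end{lemma}

\begin{proof}
Let $K$ be the convex hull of the support of $\mu$, so that $h(\phi)=\max_K\phi$. Apply Lemma \ref{L:cover} to $\cK=\{K\}$. If $n<(2d+4)N$, take $X=\{0\}$ and use $\|\phi\|_{L_2(\mu)}\le r\theta(\phi)^{1/2}$. Otherwise, apply \eqref{rescale} to each $K\cap D_i$, with $X'$ given by Lemma \ref{L:level} for the dimension $\lfloor n/N\rfloor-d-1\ge n/(2N)$. Add the resulting spaces. For the last assertion, use Theorem \ref{T:end} in place of Lemma \ref{L:level}.
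\end{proof}

The power of $r$ in this estimate is
\[
s_0:=1-\frac{3(d-1)}{4d}=\frac{d+3}{4d}.
\]

\begin{theorem}\label{T:linear}
Let $0\le s<s_0$ and $0\le\eta\le1/2$, with $\eta<1/2$ if $d\le3$. For every measure $\mu$ of mass at most one and every $n\ge0$, there is a space $X$ of dimension at most $n$ such that
\[
\dist(\phi,X)\le C\,h(\phi)^s\theta(\phi)^\eta\,(n+1)^{-\frac3{2d}}\qquad\text{for all atoms }\phi .
\]
\end{theorem}

\begin{proof}
Suppose that $\eta<1/2$. For $j,k\ge0$, apply Lemma \ref{L:height} with $r=2^{1-j}$, $\tau=2^{-k}$ and dimension $\lfloor n/(4(j+1)^2(k+1)^2)\rfloor$. These dimensions sum to at most $n$. An atom with $r/2<h\le r$ and $\tau/2<\theta\le\tau$ is approximated to within
\[
C[(j+1)(k+1)]^{C}\,2^{-js_0}2^{-k/2}(n+1)^{-\frac3{2d}}\le C2^{-js}2^{-k\eta}(n+1)^{-\frac3{2d}}.
\]
If $\eta=1/2$ and $d\ge4$, use the second part of the lemma and omit the index $k$.
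\end{proof}

\section{Approximation in $L_p(\mu)$}\label{S:main}

We can now state our main theorem.

\begin{theorem}\label{T:main}
Let $2\le p<\infty$, $0\le s<\frac{d+3}{4d}$ and $0\le\eta\le1/p$, with $\eta<1/p$ if $d\le3$. Let $\mu$ be any probability measure on $B^d$, and let $w$ be given by \eqref{weight}. Then
\[
E_n(f)_{L_p(\mu)}\le C\|f\|_{\cV_w(\mu)}\,n^{-\frac12-\frac3{2d}},\qquad f\in\cV_w(\mu),\quad n\ge1,
\]
where $C$ depends only on $d,p,s,\eta$. For $f\in U_w(\mu)$, the error $Cn^{-\alpha}$ is attained by an element of $U_w(\mu)$ that uses at most $n$ of the atoms of $f$ and no others.
\end{theorem}

\subsection{From linear to $n$-term approximation}

Given functions $\psi_1,\dots,\psi_N$, write $\Psi:=(\psi_1,\dots,\psi_N)$. For a subspace $H\subset\R^N$ with orthogonal projection $P_H$, define
\[
Q_H(x):=\|P_H\Psi(x)\| .
\]
Suppose that every $\psi_j$ is within $\epsilon$ of a $k$-dimensional subspace of $L_2(\nu)$. Let $\Psi'$ be the vector of best approximations, and let $H:=\{y:\ y\cdot\Psi'=0\text{ in }L_2(\nu)\}$. Then $P_H\Psi=P_H(\Psi-\Psi')$ almost everywhere, so
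\begin{equation}\label{kernel}
\operatorname{codim}H\le k,\qquad\|Q_H\|_{L_2(\nu)}\le\epsilon\sqrt N .
\end{equation}

The next lemma removes a fixed fraction of the terms at a time, as in \cite{Mat,Si}. It uses the random walk of Lovett and Meka \cite{LM}.

\begin{lemma}\label{L:compress}
Let $\mathcal D$ be a set of bounded Borel functions, and let $p,\gamma,A>0$. Suppose that whenever $N\ge8$ and $\psi_1,\dots,\psi_N\in[-1,1]\cdot\mathcal D$, there is a subspace $H\subset\R^N$ with
\begin{equation}\label{hyp}
\dim H\ge N/2,\qquad\|Q_H\|_{L_p(\mu)}\le AN^{1-\gamma}.
\end{equation}
Let $f=\sum c_jg_j$ be a finite sum with $g_j\in\mathcal D$ and $\sum|c_j|\le1$, and let $n\ge16$. Then there is $S=\sum c_j'g_j$, with at most $n$ nonzero coefficients, such that $\sum|c_j'|\le1$ and $\|f-S\|_{L_p(\mu)}\le CAn^{-\gamma}$.
\end{lemma}

\begin{proof}
Suppose that $f$ has $M>n$ nonzero terms, and let $N:=\lfloor M/2\rfloor$. After reordering, $|c_j|\le1/N$ for $j\le N$. Take $H$ from \eqref{hyp} for $\psi_j:=Nc_jg_j$, and let $H':=\{y\in H:\sum_{j\le N}|c_j|y_j=0\}$.

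Run a standard Brownian motion $Y_t$ in $H'$, starting at $0$. Whenever a coordinate reaches $\pm1$, freeze it, and continue with increments in the subspace of $H'$ on which all frozen coordinates vanish. Let $\sigma$ be the first time at which at least $N/4$ coordinates are frozen. Before that time, the subspace has dimension at least $N/4-1\ge N/8$. Hence
\[
N\ge\E\|Y_{\sigma\wedge t}\|^2\ge\frac N8\,\E(\sigma\wedge t),
\]
and $\sigma\le16$ with probability at least $1/2$.

For each $x$, the continuous martingale $Y_t\cdot\Psi(x)$ has quadratic variation at most $tQ_H(x)^2$. The Burkholder--Davis--Gundy inequality gives $\E|Y_{\sigma\wedge16}\cdot\Psi(x)|^p\le CQ_H(x)^p$. Integrating in $x$ and using Markov's inequality, we find $y\in H'\cap[-1,1]^N$, with at least $N/4$ coordinates equal to $\pm1$, such that $\|y\cdot\Psi\|_{L_p(\mu)}\le CAN^{1-\gamma}$. After changing the sign of $y$ if needed, at least $N/8$ coordinates equal $-1$.

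Replace $c_j$ by $c_j(1+y_j)$ for $j\le N$. This preserves $\sum|c_j|$, leaves at most $19M/20$ terms, and changes $f$ by at most $CAM^{-\gamma}$ in $L_p(\mu)$. Repeat until at most $n$ terms remain. The errors, raised to the power $\min\{p,1\}$, are dominated by a geometric series, and the bound follows.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

Since Theorem \ref{T:linear} holds for every measure, we can pass from $L_2$ to $L_p$ by a change of density, in the spirit of \cite{Mau}. Let $\mathcal D$ consist of the functions $\phi/w(\phi)$, and let $\psi_1,\dots,\psi_N$ be as in Lemma \ref{L:compress}. Denote by $\mathcal M$ the compact convex set of symmetric $N\times N$ matrices with spectrum in $[0,1]$ and trace at least $3N/4$.

Let $g\ge0$ lie in the unit ball of the space dual to $L_{p/2}(\mu)$, and put $d\nu:=g\,d\mu$. Then $h_\nu\le h_\mu$. By H\"older's inequality, $\nu$ has mass at most one and $\theta_\nu\le\theta_\mu^{2/p}$. Apply Theorem \ref{T:linear} to $\nu$, with $p\eta/2$ in place of $\eta$ and with dimension $\lfloor N/4\rfloor$. It approximates every $\psi_j$ in $L_2(\nu)$ to within $CN^{-3/(2d)}$. By \eqref{kernel},
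\[
\min_{M\in\mathcal M}\int(\Psi\cdot M\Psi)\,g\,d\mu\le CN^{1-3/d}.
\]
The integral is bilinear in $M$ and $g$. By the minimax theorem, a single $M\in\mathcal M$ works for all $g$, which means that
\[
\|\Psi\cdot M\Psi\|_{L_{p/2}(\mu)}\le CN^{1-3/d}.
\]
At least $N/2$ eigenvalues of $M$ are $1/2$ or larger. If $H$ is the span of their eigenvectors, then $Q_H^2\le2\,\Psi\cdot M\Psi$. Thus \eqref{hyp} holds with $\gamma=\alpha$, and Lemma \ref{L:compress} gives the theorem for $n\ge16$. For smaller $n$, take $S=0$. \qed

\begin{remark}
For normalized Lebesgue measure on $B^d$, one has $h=1-t$ and $\theta\approx(1-t)^{(d+1)/2}$. The choice $s=1/4$, $\eta=1/2$ gives the weight $(1-t)^{\frac12+\frac d4}$ of \cite{DNPS}. For $d=2,3$, the same weight results from taking $s$ slightly larger and $\eta$ slightly smaller. Letting $s$ increase to $s_0$ gives the threshold found for the ball in \cite{YS}. In this sense, when $d\ge4$, no measure is worse than the uniform one.
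\end{remark}

\begin{remark}
For the atoms $\phi^k$, with integers $k\ge2$ and $d\ge2$, the weight $\theta^{1/p}$ gives the rate $n^{-\frac12-\frac{2k+1}{2d}}$ for all $\mu$ and $2\le p<\infty$. Indeed, Theorem \ref{T:end} uses Lemma \ref{L:level} only with $\tau$ the total mass, which we may normalize to one. That case is replaced as follows. Apply Haussler's packing lemma for halfspaces \cite[\S5.3]{MatBook} to the average of $\mu$ and the uniform measure on $2B^d$. It gives $n$ parameters $z'$ such that every atom $\phi_z$ has $\|z-z'\|+\mu(\{\ell_z>0\}\triangle\{\ell_{z'}>0\})\le Cn^{-1/d}$ for one of them. Then $\phi_z^k$ is within $Cn^{-\frac{2k+1}{2d}}$ of $\ell_z^k\one_{\{\ell_{z'}>0\}}$, and the latter functions span a space of dimension at most $Cn$. In \eqref{rescale} we add polynomials of degree $k$ and gain the factor $(8dr)^k$. The induction closes because $\frac{2k+1}{2d}<\frac{2k}{d+1}$, and the argument of this section is unchanged.
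\end{remark}

\section{Other powers of the activation probability}\label{S:all}

From now on $w=\theta^\eta$, unless we say otherwise. Define
\[
\cE_n(\eta,p):=\sup_\mu\sup_{f\in U_w(\mu)}E_n(f)_{L_p(\mu)},\qquad
\gamma(\eta):=\min\Big\{\alpha,\ \frac{d+1}{d-1}-\eta\Big\},
\]
where $\mu$ runs through all probability measures on $B^d$. Note that $\gamma(\eta)=\alpha$ for $\eta\le1/2$.

\begin{theorem}\label{T:all}
Let $0<p<\infty$, $\epsilon>0$ and $n\ge16$.
\begin{enumerate}
\item If $0\le\eta<1/p$ and $\gamma:=\gamma(\eta)>0$, then
\[
c\,(n\log n)^{-\gamma}\le\cE_n(\eta,p)\le C_\epsilon\,n^{-\gamma+\epsilon}.
\]
If $\gamma(\eta)\le0$, then $\cE_n(\eta,p)\ge c$.
\item For $p=2$ and $\eta=1/2$, the displayed bounds hold with $\gamma=\min\{\alpha,\frac12+\frac2{d+1}\}$.
\item If $\eta>1/p$, then $\cE_n(\eta,p)=\infty$.
\end{enumerate}
\end{theorem}

For $d=2$ the exponent in (ii) is $7/6$, while $\alpha=5/4$. So \eqref{intro} is false in the plane.

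\subsection{Proof of the upper bounds}

The upper bound in (ii) follows from Theorem \ref{T:end}, \eqref{kernel} and Lemma \ref{L:compress}. If $\eta<1/2$, the one in (i) follows from Theorem \ref{T:main} in $L_{\max\{p,2\}}(\mu)$.

Let $\eta\ge1/2$ and choose $q$ with $p\le q<1/\eta$, so that $q<2$. Put $\beta:=\frac{d+1}{d-1}-\frac1q$. Let $\psi_1,\dots,\psi_N$ be as in Lemma \ref{L:compress}, with $\psi_j$ a multiple of $\phi_j/w(\phi_j)$. We shall find $H$ with
\begin{equation}\label{goal}
\dim H\ge N/2,\qquad\|Q_H\|_{L_q(\mu)}\le C(\log N)^CN^{1-\min\{\alpha,\beta\}}.
\end{equation}
This suffices, since $q$ can be taken arbitrarily close to $1/\eta$.

Fix $k\ge0$ and $\tau:=2^{-k}$, and suppose that $I:=\{j:\tau/2<\theta(\phi_j)\le\tau\}$ is nonempty. We claim that $\Phi:=\max_{j\in I}\phi_j$ satisfies
\begin{equation}\label{wet}
\mu\{\Phi>r\}\le C\tau N_r,\qquad N_r:=r^{-(d-1)/2},\quad 0<r\le2 .
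\end{equation}
Divide the parameter of each $\phi_j$ by its maximum norm, which is at most one. The resulting points lie on the $d$-dimensional faces of $[-1,1]^{d+1}$. On each face, apply (F1) and Carath\'eodory's theorem to their convex hull. This selects at most $CN_r$ of the points whose convex hull comes within $r/2$ of all of them. If $\Phi(x)>r$, one of the selected atoms is therefore positive at $x$. This proves \eqref{wet}.

Let $r_0$ be the power of two in $[N^{-2/(d-1)},2N^{-2/(d-1)})$. Put $A_{r_0}:=\{0<\Phi\le r_0\}$, and $A_r:=\{r/2<\Phi\le r\}$ for dyadic $r\in(r_0,2]$. These $O(\log N)$ sets cover $\{\Phi>0\}$. They satisfy
\[
\mu(A_r)\le C\tau N_r,\qquad c\le N_r\le N ,
\]
where for $r=r_0$ we use the trivial bound $\mu\{\Phi>0\}\le N\tau$.

Apply Lemma \ref{L:height} to $\mu|_{A_r}$, with dimension $\lfloor c_1N/((k+1)^2\log N)\rfloor$. Then apply \eqref{kernel} to $(\psi_j)_{j\in I}$, and let $H_k\subset\R^I$ be the intersection over $r$ of the resulting subspaces. H\"older's inequality gives
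\begin{align*}
\|Q_{H_k}\one_{A_r}\|_{L_q(\mu)}
&\le C[(k+1)\log N]^C\,(\tau N_r)^{\frac1q-\frac12}\,N^{\frac12}\,\tau^{\frac12-\eta}\,r\,(N_r/N)^{\frac3{2d}}\\
&=C[(k+1)\log N]^C\,\tau^{\frac1q-\eta}\,N^{1-\alpha}N_r^{\alpha-\beta}.
\end{align*}
Here $N^{-\alpha}N_r^{\alpha-\beta}\le CN^{-\min\{\alpha,\beta\}}$. Let $H:=\bigoplus_kH_k$. Its codimension is at most $N/2$ if $c_1$ is small, and $Q_H^q\le\sum_kQ_{H_k}^q$ because $q<2$. Summing over $r$ and $k$, and using $\eta<1/q$, we obtain \eqref{goal}. \qed

\subsection{Proof of the lower bounds}

Choose $cN^{-1/d}$-separated points $u_1,\dots,u_N$ in the ball of radius $1/4$ about $(-1/2,0,\dots,0)$. For every $v\in\R^N$ there is a function $F$ with
\begin{equation}\label{interp}
F(u_i)=v_i,\qquad F=0\ \text{ on }\{x:\ x^{(1)}\ge0\},\qquad\|F\|_\cV\le CN^{\frac3{2d}}\|v\| ,
\end{equation}
where $x^{(1)}$ is the first coordinate. Indeed, take a sum of disjoint translates of a smooth bump of radius $\delta\approx N^{-1/d}$. Then $\|F\|_{H^k}\le C\delta^{d/2-k}\|v\|$ for integers $k$, and hence for $k=(d+3)/2$ by interpolation. Now use (F2). On any finite set, $F$ agrees with a network whose coefficient sum obeys the same bound, by Carath\'eodory's theorem.

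\begin{lemma}\label{L:test}
Let $\eta\ge0$, $N\ge1$ and $0<\tau\le1/N$. There are distinct nonzero points $x_1,\dots,x_N\in B^d$ with the following property for $\mu:=(1-N\tau)\delta_0+\tau\sum_i\delta_{x_i}$. Whenever
\[
\max_i|v_i|\le cN^{-\gamma(\eta)}(N\tau)^{-\eta},
\]
some $f\in U_w(\mu)$ satisfies $f(0)=0$ and $f(x_i)=v_i$ for all $i$.
\end{lemma}

\begin{proof}
If $\gamma(\eta)=\alpha$, take $x_i=u_i$ and the network given by \eqref{interp}. Its coefficient sum is at most $CN^\alpha\max|v_i|$. Rewrite each atom that is active at $0$ as $\phi_z=\ell_z+\phi_{-z}$. The affine terms add up to a function $\ell$ with $\ell(0)=0$, which we write as $\max\{\ell,0\}-\max\{-\ell,0\}$. The coefficient sum has at most tripled, and now every atom has $\theta\le N\tau$.

Otherwise, take unit vectors $x_i$ with $x_i\cdot x_j\le1-b$ for $i\ne j$, where $b=cN^{-2/(d-1)}\le1$. The atom with parameter $(x_i,1-b)$ equals $b$ at $x_i$ and vanishes on the rest of the support of $\mu$. So the values $v_i$ are interpolated at a cost of at most $N\tau^\eta b^{-1}\max|v_i|$.
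\end{proof}

Let $N:=\lceil C_2n\log n\rceil$ with $C_2$ large. By (F3) and Sauer's lemma, the sets $\{S>0\}$, $S\in\Sigma_n$, produce at most $2^{N/4}$ sign patterns on any $N$ points. A Hamming ball of radius $N/8$ has at most $2^{0.55N}$ elements. Hence some sign vector differs from all these patterns in at least $N/8$ places. Using it in Lemma \ref{L:test}, we obtain
\begin{equation}\label{lower}
\cE_n(\eta,p)\ge cN^{-\gamma(\eta)}(N\tau)^{\frac1p-\eta}.
\end{equation}
The choice $\tau=1/N$ gives the lower bounds in (i), and the bound with exponent $\alpha$ in (ii). Letting $\tau\to0$ gives (iii).

To finish (ii), let $b:=cN^{-2/(d+1)}$. Take at least $c'b^{-(d-1)/2}$ unit vectors $\xi$ with mutual inner products at most $1-2b$, and the radii $\rho_j:=\frac12+jb\le1$, $j\ge0$. For $c$ small there are at least $N$ points $\rho_j\xi$. Keep $N$ of them, call them $x_i$, and give each a mass proportional to $\kappa^j$, where $\kappa>0$.

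The atom $\phi_i$ with parameter $(\xi,\rho_j-b)$ equals $b$ at $x_i=\rho_j\xi$. It vanishes at all other points of radius at most $\rho_j$. Let $e_i$ be the indicator of $x_i$, normalized in $L_2(\mu)$. Then
\[
\|\theta(\phi_i)^{-1/2}\phi_i-be_i\|_{L_2(\mu)}\to0\qquad\text{as }\kappa\to0 .
\]
So $U_w(\mu)$ comes arbitrarily close to all the functions $\frac bN\sum\pm e_i$. With the signs chosen as above, such a function is at distance at least $b/\sqrt{8N}$ from $\Sigma_n$. This is of order $N^{-\frac12-\frac2{d+1}}$. \qed

\begin{remark}
The second construction in Lemma \ref{L:test} uses only atoms with $\theta=\tau$ and $h=b$. This has two consequences. First, the worst-case error is infinite for any weight $\omega(\theta)$ with $\liminf_{\tau\to0}\omega(\tau)\tau^{-1/p}=0$. Second, for $w=h^s\theta^{1/2}$ and $p=2$, the exponent is at most $\frac12+\frac{2(1-s)}{d-1}$, which is less than $\alpha$ when $s>s_0$. Thus the threshold $s_0$ in Theorem \ref{T:main} cannot be raised for these parameters.
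\end{remark}

\section{Learning from data}\label{S:learn}

\subsection{The square root regularizer}

Suppose that we observe $y_i=f(x_i)+\varepsilon_i$ at sites $x_1,\dots,x_m\in B^d$, $m\ge3$. Given the sites, the $\varepsilon_i$ are independent and satisfy $\E e^{u\varepsilon_i}\le e^{u^2/2}$ for all $u\in\R$. Let $\hat\mu$ be the empirical measure, with norm $\|\cdot\|_m$ and inner product $\langle\cdot,\cdot\rangle_m$ on $L_2(\hat\mu)$. Then $\hat\theta(\phi):=\theta_{\hat\mu}(\phi)$ is the fraction of the sites at which $\phi$ is active. We write $\|\cdot\|_{\hat w}$ for the variation norm with weight $\hat\theta^{1/2}$.

Let $\hat f=\sum a_j\phi_j$ minimize
\begin{equation}\label{est}
\frac1m\sum_{i=1}^m\Big(y_i-\sum_ja_j\phi_j(x_i)\Big)^2+\lambda\sum_j|a_j|\sqrt{\hat\theta(\phi_j)}
\end{equation}
over networks of any width whose atoms have $\hat\theta>0$. Since $\hat\theta$ is lower semicontinuous, the functions $c\,\hat\theta(\phi)^{-1/2}\phi$, $|c|\le1$, form a compact subset of $L_2(\hat\mu)$. So a minimizer exists, and its penalty is $\lambda\|\hat f\|_{\hat w}$. Let $T$ denote truncation to $[-1,1]$, and put
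\[
\delta_m:=\Big(\frac{\log m}m\Big)^{\frac{d+3}{2d+3}}.
\]

\begin{theorem}\label{T:reg}
For every $d\ge2$ there is $C_0=C_0(d)$ such that the following hold with $\lambda=C_0\delta_m$.
\begin{enumerate}
\item For any sites and any $f$, with probability at least $1-1/m$,
\[
\|\hat f-f\|_m^2+\delta_m\|\hat f\|_{\hat w}\le C\delta_m(1+\|f\|_{\hat w}).
\]
\item Let the sites be drawn independently from any $\mu$, and let $w=\theta_\mu^{1/2}$. If $|f|\le1$ and $\|f\|_{\cV_w(\mu)}\le1$, then
\[
\E\|T\hat f-f\|_{L_2(\mu)}^2\le C\delta_m\log^2m .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n:=\lceil m\delta_m\rceil\ge\log m$, and let $P$ be the orthogonal projection onto the space given by \eqref{loglevels} for $\hat\mu$. The projection of $\varepsilon$ onto a fixed $k$-dimensional space has squared norm at most $C(k+u)/m$, except with probability $e^{-u}$. Grouped by activation pattern, the functions $(I-P)\phi$ lie in at most $(m+1)^{d+1}$ spaces of dimension at most $d+1$. Hence, with probability at least $1-1/m$, we have $\|P\varepsilon\|_m^2\le C\delta_m$ and, for all atoms,
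\[
|\langle\varepsilon,(I-P)\phi\rangle_m|\le C\Big(\frac{\log m}m\Big)^{\frac12}\Big(\frac{\log m}n\Big)^{\frac3{2d}}\hat\theta(\phi)^{1/2}\le C_1\delta_m\hat\theta(\phi)^{1/2}.
\]
Put $\Delta:=\hat f-f$. On this event, the minimality of $\hat f$ gives
\begin{align*}
\|\Delta\|_m^2+\lambda\|\hat f\|_{\hat w}&\le2\langle\varepsilon,\Delta\rangle_m+\lambda\|f\|_{\hat w}\\
&\le C\delta_m^{1/2}\|\Delta\|_m+2C_1\delta_m\|\Delta\|_{\hat w}+\lambda\|f\|_{\hat w}.
\end{align*}
With $C_0:=4C_1$, this implies (i).

For (ii), note that $\E\hat\theta(\phi)=\theta_\mu(\phi)$. Minkowski's inequality then gives $\E\|f\|_{\hat w}^2\le1$ for $f\in U_w(\mu)$, and Fatou's lemma extends this to the closure. By (F3) and (F4), outside an event of probability $2/m$, we have $\theta_\mu\le C\hat\theta\log m$ for all atoms with $\hat\theta>0$, and
\begin{equation}\label{unif}
\|TS-f\|^2_{L_2(\mu)}\le2\|TS-f\|_m^2+C\delta_m\log^2m,\qquad S\in\Sigma_n .
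\end{equation}
Now use the measure $\nu:=(\mu+\hat\mu)/2$. The atoms of $\hat f$ satisfy $\frac1{2m}\le\theta_\nu\le C\hat\theta\log m$. So \eqref{loglevels}, \eqref{kernel} and Lemma \ref{L:compress} give $S\in\Sigma_n$ with
\[
\|\hat f-S\|_{L_2(\nu)}^2\le C\Big(\frac{\log m}n\Big)^{1+\frac3d}\|\hat f\|_{\hat w}^2\le C\delta_m\|\hat f\|_{\hat w}^2 .
\]
(If $n<16$, then $m$ is bounded and there is nothing to prove.) Combining this with \eqref{unif},
\[
\|T\hat f-f\|_{L_2(\mu)}^2\le C\big(\|\hat f-f\|_m^2+\delta_m\|\hat f\|_{\hat w}^2+\delta_m\log^2m\big).
\]
Apply (i) and take expectations. The exceptional events contribute at most $12/m$.
\end{proof}

\subsection{Comparison with weight decay}

By the homogeneity of the ReLU, weight decay is equivalent to \eqref{est} with the penalty $\lambda\sum|a_j|$. Let $g_\lambda$ be any minimizer of that problem.

\begin{theorem}\label{T:wd}
Let the noise be standard Gaussian. For all large $m$, there are sites and a function $f$, with $\|f\|_{\hat w}\le1$ and $0\le f\le1$ at the sites, such that with probability tending to one,
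\[
\|g_\lambda-f\|_m^2\ge c\,m^{-\frac{d+3}{3d+3}}\qquad\text{simultaneously for all }\lambda\ge0 .
\]
\end{theorem}

\begin{proof}
Let $N:=\lfloor c_1m^{2d/(3d+3)}\rfloor$, $k:=\lfloor m/(2N)\rfloor$ and $b:=\sqrt{N/m}$. Place $k$ sites at each point $u_i$ of \eqref{interp}, and $N$ sites at $x_*:=(b,0,\dots,0)$. Place the remaining sites, at least $N$ of them, at $0$. The function $f(x):=\max\{x^{(1)},0\}/b$ has the required properties.

Let $\bar y\in\R^N$ list the averages of the labels at the $u_i$. Let $\Pi$ be the orthogonal projection onto the $(N+2)$-dimensional space of functions of the site. By the law of large numbers for chi-square variables, with probability tending to one,
\[
\|\bar y\|\ge N/\sqrt m,\qquad\|\Pi y\|_m^2\le CN/m .
\]
Write $g:=g_\lambda$ and $\lambda_0:=c_2N^{-3/(2d)}m^{-1/2}$.

Suppose first that $\lambda\le\lambda_0$. Let $v_i:=\bar y_i-g(u_i)$ and take $F$ from \eqref{interp}. Adding a small multiple of $F$ to $g$ cannot lower the objective, so
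\[
\frac{2k}m\|v\|^2=2\langle y-g,F\rangle_m\le C\lambda N^{\frac3{2d}}\|v\| .
\]
For $c_2=c_2(d)$ small, this gives $\|v\|\le N/(2\sqrt m)$. Since $f(u_i)=0$, it follows that $\|g-f\|_m^2\ge\frac km\|\bar y-v\|^2\ge cN/m$.

Suppose next that $\lambda>\lambda_0$, and let $V$ be the coefficient sum of $g$. Rescaling $g$ cannot lower the objective, so
\[
\lambda V=2\langle\Pi y-g,g\rangle_m\le\tfrac12\|\Pi y\|_m^2\le CN/m .
\]
Therefore $|g(x_*)-g(0)|\le bV\le Cc_2^{-1}N^{\frac{3d+3}{2d}}/m\le1/2$, provided that $c_1$ is small. But $f(x_*)-f(0)=1$. The error is thus at least $1/4$ at one of these two points, and again $\|g-f\|_m^2\ge cN/m$.
\end{proof}

\subsection{Minimax rates for every power}

Consider all laws of $(x,y)$ on $B^d\times[-1,1]$ whose regression function $f$ lies in $U_w(\mu)$, where $\mu$ is the law of $x$ and $w=\theta_\mu^\eta$. Let $\mathcal R_m(\eta)$ be the minimax value of $\E\|\hat f-f\|_{L_2(\mu)}^2$ over these laws, for estimators based on $m$ independent samples.

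\begin{theorem}\label{T:minimax}
If $0\le\eta<\frac{d+1}{d-1}$, then for every $\epsilon>0$,
\[
c\,m^{-\rho}\le\mathcal R_m(\eta)\le C_\epsilon\,m^{-\rho+\epsilon},\qquad
\rho:=\frac{\gamma(\eta)}{\gamma(\eta)+\max\{\eta,1/2\}} .
\]
If $\eta\ge\frac{d+1}{d-1}$, then $\mathcal R_m(\eta)\ge c$ for all $m$.
\end{theorem}

\begin{proof}
Write $\gamma=\gamma(\eta)$, and take $p<2$ with $p\eta<1$. We have $|TS-f|^2\le4|S-f|^p$. By Theorem \ref{T:all}, (F3) and (F4), least squares over $T\Sigma_n$ has risk at most $C(n^{-p(\gamma-\epsilon)}+n\log^2m/m)$ for $16\le n\le m$. Optimizing $n$ and letting $1/p$ decrease to $\max\{\eta,1/2\}$ gives the upper bound.

For the lower bounds, use Lemma \ref{L:test} with $v_i=\pm A$, $A\le1/2$, and labels in $\{-1,1\}$. Changing one sign changes the law of the sample by at most $Cm\tau A^2$ in Kullback--Leibler divergence. If $m\tau A^2\le1$, Assouad's lemma \cite[Theorem 2.12]{Ts} gives $\mathcal R_m(\eta)\ge cN\tau A^2$. For $\eta\le1/2$, take
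\[
N=\lceil m^{1/(2\gamma+1)}\rceil,\qquad\tau=1/N,\qquad A=cN^{-\gamma}.
\]
For $\eta>1/2$, take $\tau=1/m$ and $A=c$. Choose $N=\lfloor m^{\eta/(\gamma+\eta)}\rfloor$ if $\gamma>0$, and $N=m$ otherwise.
\end{proof}

For $\eta\le1/2$ the exponent $\rho$ equals $\frac{d+3}{2d+3}$, and beyond $1/2$ it decreases strictly. So in every dimension, the square root is the largest power that costs nothing in the minimax exponent. For $1/2\le\eta<1$ one has $\rho\ge1-\eta$. For $\eta=1$ and $d\ge3$ one has $\rho=\frac2{d+1}$.

\section{Concluding Remarks}

The gain from weighting found in \cite{DNPS} does not depend on the regularity of Lebesgue measure or of the domain. It is present for every distribution on a bounded set, and it can be measured by counting how often each neuron is active. Our constants depend on $d$, and our lower bounds match the upper bounds in the exponent but not in logarithmic factors. The results of \S\ref{S:learn} concern global minimizers and say nothing about the cost of finding them.

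\subsection{Open Problems}
\begin{enumerate}
\item For $d=3$, the two exponents in Theorem \ref{T:all}(ii) coincide. Does \eqref{intro} hold there with no loss?
\item The weights $h\theta^\eta$ of \cite{YS} are affine invariant. What is their worst-case exponent over all measures?
\item The inputs to the inner layers of a deep network typically have singular distributions, which our estimates allow. Is there a matching theory for a square root penalty applied in every layer?
\end{enumerate}

\section{Appendix}

We prove Lemma \ref{L:cover}. For a single body it is a form of the economic cap covering \cite{BL}, with a count as in \cite{AFM}. The pairing of a cap with a dual set of reciprocal volume appears in \cite{AAFM}, and displacement along normals goes back to \cite{Du,BI}. The additional point is that one count can be made for an entire chain.

\medskip\noindent\textbf{Caps.}
For $K\in\cK$, let $K^+:=K+rB^d\subset3B^d$. For a pair $P=(K,\xi)\in\cK\times S^{d-1}$, put
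\[
g_P(x):=\max_{y\in K^+}\xi\cdot(y-x),\qquad C_P:=K^+\cap\{g_P\le r\},\qquad D_P:=K^+\cap\{g_P\le4r\}.
\]
The cap $C_P$ contains a ball of radius $r/2$. Fix $a_P\in C_P$ with $g_P(a_P)=0$. If $x\in K^+$ and $g_P(x)\le Lr$ with $L\ge1$, then $a_P+(x-a_P)/L\in C_P$. Hence, for every affine function $v$ and $\delta>0$,
\begin{equation}\label{extend}
|v|\le\delta r\ \text{ on }C_P\quad\Longrightarrow\quad|v|\le2\delta\max\{r,g_P\}\ \text{ on }K^+ .
\end{equation}

Say that $P=(K,\xi)$ \emph{controls} $P'=(K',\xi')$ if $K'\subset K$ and $|g_P-g_{P'}|\le r/4$ on $C_P$. In that case, \eqref{extend} shows that $g_{P'}>2r$ on $K^+\setminus D_P$ and $|g_{P'}|\le6r$ on $D_P$. If $z=(\xi',t)$ and $0<\max_{K'}\phi_z\le r$, then $\ell_z=b-g_{P'}$ with $r<b\le2r$. So $\phi_z$ vanishes on $K\setminus D_P$, and $|\ell_z|\le8r$ on $D_P$. It therefore suffices to find $N$ pairs that together control all pairs.

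Select $P_i=(K_i,\xi_i)$ successively. At each step, among the pairs not controlled by an earlier selection, take one whose set is largest. With the obvious abbreviations,
\begin{equation}\label{sep}
K_j\subset K_i\quad\text{and}\quad\max_{C_i}|g_i-g_j|>r/4\qquad\text{for }i<j .
\end{equation}
The volumes $|C_i|$ lie between $cr^d$ and $C$. So the indices fall into at most $C\log(4/r)$ classes, in each of which the volumes differ by at most a factor of two. We bound the size of one class.

\medskip\noindent\textbf{Disjoint neighborhoods.}
Identify affine functions with their coefficient vectors in $\R^{d+1}$. For a constant $\delta=\delta(d)\le1/8$, let
\[
M_i:=\{u\text{ affine}:\ |u-g_i|\le\delta r\text{ on }C_i\}.
\]
By John's theorem, $C_i$ lies in an ellipsoid of volume at most $d^d|C_i|$. The affine functions bounded by one on an ellipsoid $E$ form a set of volume $c_d/|E|$. Therefore
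\begin{equation}\label{product}
|C_i|\,|M_i|\ge c(\delta r)^{d+1}.
\end{equation}

We claim that the sets $M_i$ in one class are disjoint if $\delta$ is small. Suppose that $u\in M_i\cap M_j$ with $i<j$. On $C_j\subset K_i^+$, we have from \eqref{extend}
\[
g_i-2\delta\max\{r,g_i\}\le u\le(1+\delta)r .
\]
It follows that $g_i\le2r$ on $C_j$, and then that $|g_i-g_j|\le5\delta r$ on $C_j$. The convex body $C^*:=a_i+2(C_i-a_i)$ thus contains both $C_i$ and $C_j$, and $|C^*|\le2^{d+1}|C_j|$. Putting $C^*$ in John position shows that an affine function $v$ satisfies $|v|\le\epsilon\max_{C^*}|v|$ on at most a fraction $C\epsilon$ of $C^*$, unless $v=0$. Hence $\max_{C^*}|g_i-g_j|\le C\delta r$. For small $\delta$ this contradicts \eqref{sep}, and the claim follows.

\medskip\noindent\textbf{The volume count.}
Let $x\in C_i$ and $u\in M_i$. Then $|u(x)|\le(1+\delta)r$, and $u\ge-2\delta r$ on $K_i^+$ by \eqref{extend}. Since $C_i$ contains a ball of radius $r/2$, we have $\|\nabla u+\xi_i\|\le2\delta$. Write $\nabla u=-\rho\omega$ with $\omega\in S^{d-1}$ and $3/4\le\rho\le5/4$. For $y\in K_i^+$,
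\[
\omega\cdot(y-x)=\frac{u(x)-u(y)}\rho\le2r .
\]
Thus $(x,\omega)$ belongs to the compact set
\[
\Gamma:=\bigcup_{K\in\cK}\big\{(x,\omega)\in K^+\times S^{d-1}:\ \omega\cdot(y-x)\le2r\text{ for all }y\in K^+\big\}.
\]
Given $x$ and $\nabla u$, the constant term of $u$ lies in an interval of length $4r$. Hence $\bigcup_iC_i\times M_i$ has volume at most $Cr|\Gamma|$, where $|\Gamma|$ refers to the product of Lebesgue measure and surface measure. By disjointness and \eqref{product}, a class has at most $Cr^{-d}|\Gamma|$ elements.

It remains to estimate $|\Gamma|$. Suppose that $(x,\omega),(x',\omega')\in\Gamma$ and $x+\omega=x'+\omega'$. Because $\cK$ is a chain, we may assume that $x'$ lies in the set $K^+$ associated with $(x,\omega)$. Then
\[
\|\omega-\omega'\|^2=2\,\omega\cdot(\omega-\omega')=2\,\omega\cdot(x'-x)\le4r .
\]
The substitution $y=x+\omega$ and Fubini's theorem now give
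\[
|\Gamma|\le Cr^{\frac{d-1}2}|Y|,\qquad Y:=\{x+\omega:\ (x,\omega)\in\Gamma\}\subset4B^d .
\]
So each class has at most $Cr^{-(d+1)/2}|Y|$ elements, which proves the first bound on $N$. If $\cK=\{K\}$, every point of $Y$ is at a distance between $1-2r$ and $1$ from the convex set $K^+$. Steiner's formula then gives $|Y|\le Cr$, which proves the second bound. \qed

\end{document}
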